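\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\qed}{\hfill \ensuremath{\Box} \\}
\newcommand{\pf}{{\noindent \bf Proof: \ }}
\newcommand{\rk}{{\noindent \bf Remark: \ }}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}

\title{Finite-State Throughput Optimal Scheduling in Multi-Queue Multi-Server Systems with Time Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a multi-queue multi-server system can be scheduled throughput optimally by a finite-state scheduler. Such a scheduler has finite memory and does not know the arrival rates. It may randomize, and it sees the channels, the arrivals and the queue lengths up to a fixed level. Suppose that there are $L\ge2$ queues and that the links are independent, have finitely many rates, and are each ON and OFF with positive probability. We prove that a throughput optimal finite-state scheduler exists if and only if every link $(i,k)$ has a single nonzero rate and these rates have the product form $a_ib_k$. In that case the least number of memory states is exactly $L!$. Otherwise every finite-state scheduler is unstable for some feasible traffic which feeds only two of the queues. We also prove that comparisons remove this obstruction. In every single-hop system with i.i.d.\ channels and finite service sets, a scheduler with finite memory that also sees the ranking of the queue lengths can be throughput optimal. Arrivals are i.i.d.\ with finite second moments throughout.
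\end{abstract}

\section{Introduction}
A wireless base station must assign its subchannels to users whose channels change from slot to slot. This is commonly modeled by parallel queues which compete for servers over randomly varying links. The arrival rates that some policy can support form the \emph{network capacity region}, and a single policy that supports all of them is \emph{throughput optimal}. The classical throughput optimal policies read queue lengths of unbounded size. An implemented scheduler, however, has finitely many states, and the buffer reports that it receives saturate. It is therefore natural to ask what a scheduler really has to know about the queues.

The stability of such systems was studied in \cite{TE92,TE93,Andrews,Now}, where the Maximum Weight (MW) and Longest Connected Queue (LCQ) policies were shown to be throughput optimal. Halabian, Lambadaris and Lung \cite{HLL} found the capacity region of the multi-queue multi-server system with ON-OFF links, and later that of the system with multi-rate links \cite{HLL14}. Their AS/LCQ (Any Server/Longest Connected Queue) policy achieves the ON-OFF region while using only the \emph{ranking} of the queues. In their simulations, a randomized policy which uses only the \emph{emptiness} of the queues loses part of the region. These observations raise two questions. Could a better policy do with emptiness alone? And is the ranking still enough when the links are not ON-OFF?

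Scheduling with reduced information was considered in \cite{MGK,DW,XZ,GTZ}. The closest work is that of Mohan, Gopalan and Kumar \cite{MGK}. They construct throughput optimal policies based on emptiness for path and cluster-of-cliques interference graphs without fading, and they raise the question of more general wireless networks. The longest-queue-first policy uses only the ranking, but its throughput guarantee needs a structural condition such as local pooling \cite{DW}. Xu and Zhong \cite{XZ} study the effect of memory on capacity when an encoder sees the queues and communicates with the scheduler over a noisy channel. Memory lower bounds for load balancing are proved in \cite{GTZ}.

In this paper we answer both questions. Our main result concerns independent links which can each be ON or OFF. It says that finite memory and a bounded view of the queues suffice for throughput optimality exactly when the system is the ON-OFF system of \cite{HLL}, up to a rate factor for each queue and each server. One additional rate on one link already defeats every finite-state scheduler, whatever the size of its memory and of its view. (With three or more queues, this uses traffic in which some queues receive no packets.) In the ON-OFF case we give a list policy which never reads a queue length, and we prove that its $L!$ states are the minimum. Finally, we show that the ranking together with finite memory is enough in every single-hop system of our model, with no condition on the shape of the capacity region.

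The paper is arranged as follows. Section II gives the model. Section III states the necessary conditions and then the sufficient conditions for throughput optimality. Section IV works through an example, and Section V concludes. The proofs are in the appendices.

\section{Model Description}
Time is slotted and there are $L\ge 2$ queues. The channel states $G(t)$ are i.i.d.\ on a finite set, and each state has positive probability. In state $g$ the scheduler chooses a service vector from a finite set ${\cal S}(g)\subset\mathbb Z_+^L$. This set is nonempty and is closed under setting coordinates to zero. Every queue can be served in some state, and $R$ denotes the largest coordinate of any service vector.

The arrival vectors $A(t)\in\mathbb Z_+^L$ are i.i.d., independent of the channels, with mean $\lambda$ and finite second moments. If $S(t)$ is chosen in slot $t$, the departures are $D(t)=\min(X(t),S(t))$, taken coordinatewise, and the queue lengths obey
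\begin{equation}
X(t+1)=X(t)-D(t)+A(t).
\end{equation}
We write $|x|=\sum_i|x_i|$, and ${\cal F}_t$ for the history before $G(t)$ is drawn.

The main example is the \emph{multi-queue multi-server system}. There are $K$ servers, and $G_{ik}(t)\in\mathbb Z_+$ is the rate of the link between queue $i$ and server $k$. Each server picks at most one queue, and $S_i(t)$ is the sum of $G_{ik}(t)$ over the servers that pick $i$. We call this system \emph{regular} if the links are independent and $0<P[G_{ik}=0]<1$ for all $i,k$. The model of \cite{HLL} has $G_{ik}\in\{0,1\}$.

A \emph{rule} $r$ assigns a vector $r(g)\in{\cal S}(g)$ to each state $g$. Its mean is $\bar r=E[r(G)]$. The capacity region is the polytope
\[
\Lambda=\mathrm{conv}\{\bar r: r\text{ a rule}\}
\]
(see \cite{Now}), which is closed downward in $\mathbb R_+^L$. We put
\[
\Lambda^\circ=\{\lambda\ge0:\ \lambda+\delta\one\in\Lambda\text{ for some }\delta>0\}.
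\]
As in \cite{HLL}, some arrival rates may be zero. For $c\ge0$ let
\[
h(c,g)=\max_{s\in{\cal S}(g)}c\cdot s,\qquad h(c)=E[h(c,G)]=\max_{s\in\Lambda}c\cdot s .
\]
When $L=2$, an edge of the polygon $\Lambda$ is \emph{oblique} if both coordinates of its outer normal are positive.

\begin{defin}
A \emph{finite-state scheduler} has a finite set $\cal M$ of memory states and a level $B$. In slot $t$ it sees its state $m(t)$, the channel $G(t)$ and the \emph{view} $(\min(X_i(t),B))_{i\le L}$, and it draws $S(t)$. It then sees $A(t)$ and draws $m(t+1)$. The laws of the two draws are fixed functions of what it has seen and chosen in this slot. They may depend on the channel law, but not on the arrival law.
\end{defin}

Raising $B$ only enlarges this class, so we always take $B\ge R$. The scheduler then knows the departures as well.

\section{Throughput Optimality with Finite Memory}
We first fix the notion of stability and introduce the main tool. We then give the necessary conditions, followed by the sufficient ones.

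\subsection{Strong Stability}
\begin{defin}
The system is \emph{strongly stable} if
\[
\limsup_{t\to\infty}\frac1t\sum_{u<t}E|X(u)|<\infty .
\]
A scheduler is \emph{throughput optimal} if the system, started empty in a fixed memory state, is strongly stable for every arrival law with mean in $\Lambda^\circ$.
\end{defin}

Our positive results hold from every initial state. Our negative results use only \emph{binomial arrivals}. By this we mean that the $A_i(t)$ are independent and $\mathrm{Binomial}(N,\lambda_i/N)$, where $N=R+1$ and $\lambda\in(0,N)^L$. The queue lengths then have bounded increments, so strong stability implies
\begin{equation}\label{rate}
E|X(t)|/t\to0 .
\end{equation}
Note that a finite history which has positive probability for one $\lambda\in(0,N)^L$ has positive probability for all of them.

\subsection{Loss Accounting}
The necessary conditions use the following fading assumption, which holds in every regular system.

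\smallskip
\noindent(F) For each $i$ there is a channel state in which queue $i$ can be served and no other queue can.
\smallskip

Fix a finite-state scheduler, binomial arrivals and a vector $c$ with positive coordinates. The \emph{loss} in slot $u$ is $h(c,G(u))-c\cdot D(u)\ge0$. Let $\Gamma_c(s,t)$ be the total loss in the slots $s\le u<t$.

A slot is \emph{blind} if all queues have length at least $B$, and \emph{visible} otherwise. In blind slots $D=S$, and the memory moves as a Markov chain on $\cal M$, which we call the \emph{blind chain}. Its transition probabilities are polynomials in $\lambda$, and its closed communicating classes do not depend on $\lambda$.

For a closed class $C$, let $\sigma_C(\lambda)\in\Lambda$ be the stationary mean of the service vector. It is a continuous rational function on $(0,N)^L$. We call $C$ \emph{$c$-efficient} if $c\cdot\sigma_C(\lambda)=h(c)$. This means that every state of $C$, in a blind slot, almost surely chooses a maximizer of $c\cdot s$. Hence the property does not depend on $\lambda$.

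A \emph{run} is a maximal interval of blind slots in which the memory lies in a closed class. The class cannot change during a run, and a run can end only when a visible slot occurs. Among the slots $s\le u<t$, let $W(s,t)$ count the visible ones, and let $T_C(s,t)$ count those in runs of class $C$. Let $T_{\rm in}$ be the sum of $T_C$ over the classes that are not $c$-efficient.

\begin{lem}\label{acc}
Assume (F). Almost surely, as $t\to\infty$ and uniformly in $s\le t$,
\begin{align}
t-s&=\sum_CT_C+O(W)+o(t),\label{a1}\\
X(t)-X(s)&=\sum_CT_C\,(\lambda-\sigma_C(\lambda))+O(W)+o(t),\label{a2}\\
W+T_{\rm in}&\le O(\Gamma_c)+o(t),\label{a3}
\end{align}
where all counts refer to $[s,t)$. Moreover,
\begin{equation}\label{a4}
c\cdot X(t)=\Gamma_c(0,t)-(h(c)-c\cdot\lambda)t+o(t).
\end{equation}
The constants in $O(\cdot)$ are deterministic, and they are uniform over $\lambda$ in a compact subset of $(0,N)^L$.
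\end{lem}
\pf See Appendix A.

All these quantities are bounded by a constant times $t$, so the same relations hold for their expectations. In particular, (\ref{rate}) and (\ref{a4}) give
\begin{equation}\label{budget}
E\,\Gamma_c(0,t)=(h(c)-c\cdot\lambda)t+o(t).
\end{equation}
Thus a stable scheduler can afford very little loss when $\lambda$ is near the face of $\Lambda$ with normal $c$.

\subsection{Necessary Conditions for Throughput Optimality}
\begin{theor}\label{imp}
Let $L=2$, assume (F), and suppose that $\Lambda$ has at least two oblique edges. For every finite-state scheduler there is a strictly positive $\lambda\in\Lambda^\circ$ such that (\ref{rate}) fails under binomial arrivals with mean $\lambda$. Hence no finite-state scheduler is throughput optimal.
\end{theor}
\pf See Appendix B.

\rk The reason is a conflict between two adjacent edges. Suppose that queue 1 is short and queue 2 is very long. For rates near one edge, the scheduler must eventually let queue 1 grow out of sight while it drains queue 2. A finite automaton then makes the same decision, with probability bounded away from zero, for rates near the other edge. There the decision is a mistake, and the scheduler cannot notice this until a constant fraction of the backlog has been served inefficiently. The argument is akin in spirit to the limits on hypothesis testing with finite memory \cite{HC}.

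When the obstruction is absent, a definite amount of memory is still required.

\begin{theor}\label{mem}
Consider a regular multi-queue multi-server system with $G_{ik}\in\{0,a_ib_k\}$, where $a_i,b_k>0$. Every throughput optimal finite-state scheduler has at least $L!$ memory states.
\end{theor}
\pf See Appendix C.

\subsection{Sufficient Conditions for Throughput Optimality}
The first sufficient condition is the greedy property of polymatroids \cite{Edmonds}, after a scaling of the coordinates.

\smallskip
\noindent(P) There are $a_1,\dots,a_L>0$ such that, for each ordering $\pi$ of the queues, some rule $r^\pi$ has a mean which maximizes $\sum_iw_is_i/a_i$ over $s\in\Lambda$ for all $w_{\pi(1)}\ge\dots\ge w_{\pi(L)}\ge0$.
\smallskip

The \emph{move-to-back policy} stores an ordering $\pi$ and applies $r^\pi$. After each slot, every queue with $S_i(t)>X_i(t)$ is moved to the back of the list, and the moved queues keep their relative order. The policy has $L!$ states. Its only feedback is whether part of a grant went unused.

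If $G_{ik}\in\{0,a_ib_k\}$, with any joint law, then (P) holds. Indeed, server $k$ contributes $w_ib_k$ to the sum when it picks a connected queue $i$, so under $r^\pi$ each server picks the first connected queue in the list. This is AS/LCQ with the list in place of the ranking.

\begin{theor}\label{list}
Under (P), the move-to-back policy is throughput optimal.
\end{theor}
\pf See Appendix D.

We can now state the main result.

\begin{theor}\label{main}
(a) A regular multi-queue multi-server system has a throughput optimal finite-state scheduler if and only if there are $a_i,b_k>0$ with $G_{ik}\in\{0,a_ib_k\}$ for all $i,k$. In that case the least number of memory states is $L!$.

(b) A system with two queues which satisfies (F) has a throughput optimal finite-state scheduler if and only if $\Lambda$ has at most one oblique edge.
\end{theor}
\pf See Appendix E.

We finally give the scheduler the information that AS/LCQ uses. A \emph{ranking scheduler} is a finite-state scheduler which also sees, in each slot, the order of $X_1(t),\dots,X_L(t)$, with ties broken by index.

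\begin{theor}\label{rank}
Every system of Section II has a throughput optimal ranking scheduler. It can be taken deterministic, with $B=R$, and it neither observes the arrivals nor depends on the channel law.
\end{theor}
\pf See Appendix F.

\rk The scheduler tries a finite list of programs in turn. Each program stops within a time proportional to the backlog, and so multiplies the backlog by at most a constant. For each $\lambda\in\Lambda^\circ$, one program brings the queues to a common level and empties them together. The constant factors lost by the other programs are therefore harmless.

\subsection{Discussion}
Theorem \ref{imp} covers any combination of saturating buffer reports, round robin pointers, finite precision averages and random choices. Each restriction in it is needed. If $\lambda$ is known, a fixed mixture of rules is stable. With unbounded memory, the scheduler can reconstruct $X(t)$ and run MW. With comparisons, Theorem \ref{rank} applies.

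Theorem \ref{mem} shows that every memoryless policy with a bounded view loses some capacity in a regular ON-OFF system. This agrees with the behavior of the randomized policy in \cite{HLL}.

The results have the following limits. Theorem \ref{imp} concerns the exact capacity region, and it gives no lower bound on the lost capacity that is uniform over schedulers. For $L\ge3$, the necessity in Theorem \ref{main}(a) is proved with all but two arrival rates equal to zero. We make no claim about that case when only strictly positive rates are allowed. Finally, Theorems \ref{list} and \ref{rank} are statements about stability and not about delay, and the memory used in Theorem \ref{rank} is finite but very large.

\section{An Example}
Take two queues, one server and independent links, with $G_{11}$ uniform on $\{0,1\}$. First let $G_{21}$ be uniform on $\{0,2\}$. The capacity region is
\begin{equation}\label{ex}
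\lambda_1\le\tfrac12,\qquad\lambda_2\le1,\qquad2\lambda_1+\lambda_2\le\tfrac32 .
\end{equation}
One bit of memory is necessary and sufficient. The server prefers one of the queues whenever that queue is connected, and it changes its preference when that queue fails to use a full grant.

Now let $G_{21}$ be uniform on $\{0,1,2\}$, which has the same mean. The region is given by (\ref{ex}) and the further inequality
\[
\lambda_1+\lambda_2\le\tfrac76 .
\]
It has two oblique edges, which meet at $(\frac13,\frac56)$. By Theorem \ref{imp}, no finite memory and no level $B$ suffice for this smaller region. By Theorem \ref{rank}, finite memory suffices again once the scheduler is told which queue is longer.

\section{Conclusions}
For regular multi-queue multi-server systems, we showed that finite-state throughput optimality is possible exactly for ON-OFF links with rates of product form, and that it then takes exactly $L!$ states. For all other regular systems, a scheduler needs unbounded memory or information about arbitrarily long queues. The ranking of the queues is enough information in every single-hop system of our model. It remains to find how the memory must grow as the supported region approaches the capacity region, and how small a ranking scheduler can be.

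\appendices
\section{Proof of Lemma \ref{acc}}
We use a counting principle. Let $I_u$ and $J_u$ be indicators which are measurable with respect to ${\cal F}_u$ and ${\cal F}_{u+1}$, respectively. Suppose that whenever $I_u=1$,
\[
P[J_u+\dots+J_{u+n}\ge1\mid{\cal F}_u]\ge q>0 .
\]
Then almost surely, uniformly in $s\le t$,
\begin{equation}\label{cp}
\sum_{s\le u<t}I_u\le\frac{n+1}q\sum_{s\le u<t}J_u+o(t).
\end{equation}
To see this, let $Y_u=I_u\one\{J_u+\dots+J_{u+n}\ge1\}$. Along each residue class modulo $n+1$, the variables $Y_u-E[Y_u\mid{\cal F}_u]$ are bounded martingale differences, so their partial sums are $o(t)$. Also $E[Y_u\mid{\cal F}_u]\ge qI_u$, and each $J_u$ enters at most $n+1$ of the $Y$'s. This gives (\ref{cp}).

We apply (\ref{cp}) three times. In each case $q$ can be chosen uniformly on a compact set of rates. A positive loss is bounded below by a constant, since the loss takes finitely many values.

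First, let slot $u$ be visible, with $X_i(u)<B$. With probability at least $q$, the next $B$ slots have the channel state given by (F) for queue $i$, and no arrivals. If none of these slots had a positive loss, queue $i$ would send a packet in each of them, which is impossible. Hence $W\le O(\Gamma_c)+o(t)$.

Second, let $u$ lie in a run whose class is not $c$-efficient. With probability at least $q$, the blind chain makes a choice with positive loss within $|{\cal M}|$ steps. The real memory follows the blind chain until a visible slot occurs. Hence $T_{\rm in}\le O(\Gamma_c+W)+o(t)$, and (\ref{a3}) follows.

Third, let $u$ be blind and not in a run. With probability at least $q$, a visible slot or the start of a run occurs within $|{\cal M}|$ steps. At most $1+W(s,t)$ runs meet $[s,t)$. Hence the number of such slots $u$ is $O(W)+o(t)$, which proves (\ref{a1}).

For (\ref{a2}), let $\bar s(m)$ be the mean service in a blind slot with memory $m$, and let $Q$ be the transition matrix of the blind chain. On each closed class, solve the Poisson equation $\bar s-\sigma_C=\phi-Q\phi$. The solution can be chosen bounded uniformly on compact sets of rates. In a slot of a run of class $C$,
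\begin{equation}\label{poi}
X(u)-\phi(m(u))\ \text{ has drift }\ \lambda-\sigma_C(\lambda),
\end{equation}
and its increments are bounded. Sum these increments over the run slots in $[s,t)$. The martingale part is $o(t)$, and the terms in $\phi$ telescope to $O(1)$ per run. The other slots contribute $O(W)+o(t)$. This proves (\ref{a2}).

Finally, the increment of $c\cdot X$ in slot $u$ equals the loss plus $c\cdot A(u)-h(c,G(u))$. The strong law of large numbers gives (\ref{a4}).
\qed

\section{Proof of Theorem \ref{imp}}
Suppose that a finite-state scheduler satisfies (\ref{rate}) for all strictly positive rates in $\Lambda^\circ$. We derive a contradiction.

The oblique edges are consecutive on the boundary of $\Lambda$, so two of them share a vertex $v\in(0,N)^2$. Let $F$ be the one on which $s_1\ge v_1$, and $F'$ the one on which $s_1\le v_1$. Let $c$ and $c'$ be their outer normals.

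\emph{Step 1: Rising classes.} Call a closed class $C$ \emph{rising} if $\sigma_{C,1}(v)<v_1$. If $C$ is not rising, the inequality $c\cdot\sigma_C(v)\le c\cdot v$ shows that either $\sigma_{C,2}(v)<v_2$ or $\sigma_C(v)=v$. In the second case $C$ is efficient for both $c$ and $c'$, so $\sigma_C(\mu)\in F\cap F'=\{v\}$ for every rate vector $\mu$.

By continuity there are a closed ball ${\cal U}\subset(0,N)^2$ around $v$ and a $\delta_0>0$ such that, for all $\mu\in\cal U$,
\begin{align}
\sigma_{C,1}(\mu)&\le\min(v_1,\mu_1)-\delta_0&&\text{if $C$ is rising},\label{rise}\\
\sigma_{C,2}(\mu)&\le v_2&&\text{otherwise}.\label{norise}
\end{align}
By (\ref{rise}), a rising class is not $c$-efficient.

Define the \emph{half-blind system} by freezing the view of queue 2 at $B$ and setting $D_2=S_2$, so that $X_2$ may become negative. In this system $(m,X_1)$ is a Markov chain. It agrees with the real system as long as $X_2\ge B$. Lemma \ref{acc} holds for it with the same proof, where a slot is now visible if $X_1<B$.

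Call a pair $(m,x)$ with $x<B$ \emph{good} if, from it, the half-blind system can reach a state with $X_1\ge B$ and with the memory in a rising class. This property does not depend on the rates.

\emph{Step 2: When queue 2 is long, only good pairs occur.} We claim that there is a $y_0$ such that the real system, for any rates in $(0,N)^2$, almost surely never visits a state $(m,x,y)$ with $x<B$, $y\ge y_0$ and $(m,x)$ not good.

Fix a pair which is not good, and start the half-blind system from it. Choose $\lambda'\in F'\setminus\{v\}$ in the interior of $\cal U$, and put $\delta=(\lambda_2'-v_2)/2>0$. Use the rates $\mu=(1-\eta)\lambda'\in\Lambda^\circ$, where $\eta>0$ is small. All runs are in classes which are not rising. By (\ref{norise}), each of them has $\mu_2-\sigma_{C,2}(\mu)\ge\delta$. Thus (\ref{a1}) and (\ref{a2}) give
\begin{equation}\label{b1}
X_2(t)-X_2(s)\ge\delta(t-s)-\kappa W(s,t)-o(t).
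\end{equation}
Now let $s$ be the last visible slot before $t$; slot 0 is visible. Since $X_1(s)<B$, relations (\ref{a3}) and (\ref{a4}) for the vector $c'$ give
\begin{equation}\label{b2}
c_2'X_2(s)\ge W(0,s)/\kappa-\eta h(c')s-o(t).
\end{equation}
Here $\kappa$ is a constant which does not depend on $\eta$. Add $\kappa^2$ times (\ref{b2}) to (\ref{b1}) for the interval $[0,s)$. We obtain
\[
(1+\kappa^2c_2')X_2(s)\ge(\delta-\kappa^2\eta h(c'))s-o(t).
\]
Fix $\eta$ so small that the coefficient of $s$ is positive. Since $W(s,t)=1$, (\ref{b1}) also gives $X_2(t)-X_2(s)\ge\delta(t-s)-o(t)$. Therefore $\liminf X_2(t)/t>0$ almost surely.

It follows that $\inf_t(X_2(t)-X_2(0))$ is almost surely finite. Its law does not depend on $X_2(0)$. Hence, for a suitable $y_0$ and all $X_2(0)\ge y_0$, with probability at least $1/2$ we have $X_2(t)\ge B$ for all $t$. On this event the real system agrees with the half-blind one forever, and its second queue grows linearly.

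If the real system could reach such a state for some rates, it would reach it with positive probability for the rates $\mu$. Fatou's lemma would then contradict (\ref{rate}). There are finitely many pairs $(m,x)$, so one $y_0$ serves for all of them. This proves the claim.

\emph{Step 3: Rates near the other edge.} If $C$ is $c$-efficient, then $\sigma_C(\mu)\in F$ for all $\mu$. Consider $\mu-\sigma_C(\mu)$ on the part of the line through $F$ that lies in $(0,N)^2$. This rational function is not identically zero, because the line continues beyond $v$ to points outside $F$. It therefore has finitely many zeros.

Choose $\lambda\in F$ in the interior of $\cal U$ which is not such a zero for any $c$-efficient class. For each of these classes, $\lambda-\sigma_C(\lambda)$ is nonzero and orthogonal to $c$, so its coordinates have opposite signs. From now on the rates are $\mu=(1-\eta)\lambda\in\Lambda^\circ$ with $\eta>0$ small. There is a new $\delta>0$, independent of $\eta$, such that every $c$-efficient class is of one of two types:
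\begin{align*}
\text{type 1:}&\quad\mu_1-\sigma_{C,1}(\mu)\le-\delta,\\
\text{type 2:}&\quad\mu_2-\sigma_{C,2}(\mu)\le-\delta .
\end{align*}
Let $T_1$ and $T_2$ count the slots in runs of these types. Below, $\kappa$ denotes constants which do not depend on $\eta$ or $t$ and may change from line to line. Counts without arguments refer to $[0,t)$.

Since $X_1(t)\ge0=X_1(0)$, the first coordinate of (\ref{a2}) gives $T_1\le\kappa(T_2+T_{\rm in}+W)+o(t)$. By (\ref{a1}) and (\ref{a3}),
\begin{equation}\label{b3}
t\le\kappa E[T_2]+\kappa E[\Gamma_c(0,t)]+o(t).
\end{equation}

Slot 0 is visible, so every run lies in the stretch of blind slots which immediately follows some visible slot $w$. Given ${\cal F}_w$, the part of this stretch before its run has bounded mean length, by the third estimate in Appendix A. Each slot adds at most $N$ to $X_2$. In a run of type 2, the process $X_2-\phi_2(m)$ is bounded below and, by (\ref{poi}), has drift at most $-\delta$. By optional stopping, the stretch contains on average at most $\kappa(1+X_2(w))$ slots of type 2. Hence
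\begin{equation}\label{b4}
E[T_2]\le\kappa\sum_{w<t}E\big[\one\{w\text{ visible}\}(1+X_2(w))\big].
\end{equation}

\emph{Step 4: Each visible slot risks a long inefficient run.} Consider the blind chain in a rising class. By (\ref{rise}) and (\ref{poi}), $X_1-\phi_1(m)$ has bounded increments and drift at least $\delta_0$. By Azuma's inequality and a union bound, there is an $H\ge B$ such that, starting from $X_1\ge H$, the walk $X_1$ stays at or above $B$ forever with probability at least $1/2$.

From a good pair, the half-blind system can reach a rising class with $X_1\ge B$. After $H$ further slots with $A_1=N>R$, it has $X_1\ge H$ and is still in that class. Thus there are $n_0$ and $q>0$ such that, from any good pair, a rising class with $X_1\ge H$ is reached within $n_0$ slots with probability at least $q$. The constants $H$, $n_0$ and $q$ are uniform over $\cal U$.

Let $y_1=\max(y_0,2B+2Rn_0)$. Suppose that $w<t$ is visible and $X_2(w)=y\ge y_1$. Then $X_1(w)<B$, and by Step 2 the pair $(m(w),X_1(w))$ is good. Queue 2 loses at most $R$ packets per slot, so it stays at or above $B$ through slot $w+n_0+\lfloor y/(2R)\rfloor$.

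Consequently, with conditional probability at least $q/2$, a run of a rising class starts in $(w,w+n_0]$ and lasts at least $y/(2R)$ slots. Since $y\le Nt\le2Rt$, that many of its slots lie in $[0,3t)$ when $t$ is large. Each run is counted in this way for at most $n_0$ values of $w$. Rising classes are not $c$-efficient, so
\begin{multline*}
\frac q{4R}\sum_{w<t}E\big[\one\{w\text{ visible},\,X_2(w)\ge y_1\}X_2(w)\big]\\
\le n_0E[T_{\rm in}(0,3t)].
\end{multline*}
The remaining terms of (\ref{b4}) add up to at most $\kappa E[W]$. Using (\ref{a3}), we obtain $E[T_2]\le\kappa E[\Gamma_c(0,3t)]+o(t)$. Now (\ref{b3}) and (\ref{budget}) give
\[
t\le\kappa E[\Gamma_c(0,3t)]+o(t)=3\kappa\eta h(c)t+o(t).
\]
Since $\kappa$ does not depend on $\eta$, this is false for small $\eta$.
\qed

\section{Proof of Theorem \ref{mem}}
Fix an ordering $\pi$. Choose $w_{\pi(1)}>\dots>w_{\pi(L)}>0$ and put $c_i=w_i/a_i$. Let $v$ maximize $c\cdot s$ over $\Lambda$. By (F), all coordinates of $v$ are positive. Use binomial arrivals with mean $(1-\eta)v\in\Lambda^\circ$.

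If no closed class were $c$-efficient, then (\ref{a1}), (\ref{a3}) and (\ref{budget}) would give $1\le\kappa\eta h(c)$, with $\kappa$ independent of $\eta$. This fails for small $\eta$. So there is a $c$-efficient class, and we choose a state $m_\pi$ in it.

For $i\ne j$, consider the channel state in which only the links $(i,1)$ and $(j,1)$ are ON. It has positive probability. Serving $i$ gives $c\cdot s=w_ib_1$, and serving $j$ gives $c\cdot s=w_jb_1$. In a blind slot with this channel, the state $m_\pi$ therefore serves, with probability one, whichever of $i$ and $j$ comes first in $\pi$. Thus $m_\pi$ determines $\pi$, and the $L!$ states $m_\pi$ are distinct.
\qed

\section{Proof of Theorem \ref{list}}
We show that the policy is an MW policy for certain hidden weights. As in the MaxWeight-$\alpha$ policies \cite{SW}, the weights are small powers. The exponent may depend on $\lambda$, because the policy uses only the order of the weights.

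Let $\lambda+\delta\one\in\Lambda$ and $Z(t)=1+|A(t)|$. Put $z_i(0)=1+|X(0)|$ and
\[
z_i(t+1)=\begin{cases}Z(t),&\text{if $i$ is moved in slot $t$},\\ z_i(t)+Z(t),&\text{otherwise}.\end{cases}
\]
By induction, $z_i\ge\max(1,X_i)$, and $z_i$ is nonincreasing along the list. Fix $0<\beta\le\min(1/2,\delta/(6E[Z]))$ and define
\[
V=\sum_ia_i^{-1}z_i^\beta(X_i+\beta z_i).
\]
We drop the time index and bound the change of $z_i^\beta(X_i+\beta z_i)$ in one slot.

If $i$ is not moved, then $D_i=S_i$, and the change equals
\begin{multline*}
z_i^\beta(A_i-S_i+\beta Z)\\
+\big((z_i+Z)^\beta-z_i^\beta\big)\big(X_i-S_i+A_i+\beta(z_i+Z)\big).
\end{multline*}
The last factor lies between $0$ and $2z_i+2Z$. The factor before it is at most $\min(\beta z_i^{\beta-1}Z,Z^\beta)$. So the change is at most
\[
z_i^\beta(A_i-S_i+3\beta Z)+2Z^{1+\beta}.
\]
If $i$ is moved, the change is at most
\[
2Z^{1+\beta}-\beta z_i^{1+\beta}\le2Z^{1+\beta}-Rz_i^\beta+\kappa_0,
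\]
where $\kappa_0=\sup_{z\ge0}(Rz^\beta-\beta z^{1+\beta})<\infty$. Combining the two cases, $V(t+1)\le V(t)+\Delta$, where
\[
\Delta=\sum_ia_i^{-1}\big[z_i^\beta(A_i-S_i+3\beta Z)+2Z^{1+\beta}+\kappa_0\big].
\]
Apply (P) with $w_i=z_i^\beta$. It gives
\[
\sum_ia_i^{-1}z_i^\beta E[S_i\mid{\cal F}_t]\ge\sum_ia_i^{-1}z_i^\beta(\lambda_i+\delta).
\]
Write $z_*=\max_iz_i$, and let $\kappa_1,\kappa_2,\dots$ denote positive constants. By the choice of $\beta$,
\[
E[\Delta\mid{\cal F}_t]\le-\kappa_1z_*^\beta+\kappa_2 .
\]

Let $\gamma=2/(1+\beta)\in(1,2)$. Since $V\ge0$ and $V+\Delta\ge0$,
\[
(V+\Delta)^\gamma\le V^\gamma+\gamma V^{\gamma-1}\Delta+|\Delta|^\gamma .
\]
The function $V$ lies between two positive multiples of $z_*^{1+\beta}$, so $V^{\gamma-1}$ is of order $z_*^{1-\beta}$. Also, $|\Delta|$ is at most a constant times $z_*^\beta Z+Z^{1+\beta}$. Since $E[Z^2]<\infty$, we get $E[|\Delta|^\gamma\mid{\cal F}_t]\le\kappa_3z_*^{\beta\gamma}$. Both $1-\beta$ and $\beta\gamma$ are less than one. Therefore
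\[
E[V(t+1)^\gamma-V(t)^\gamma\mid{\cal F}_t]\le-\kappa_4z_*(t)+\kappa_5 .
\]
Sum over $t$ and use $|X|\le Lz_*$. The time average of $E|X(t)|$ is asymptotically at most $L\kappa_5/\kappa_4$.
\qed

\section{Proof of Theorem \ref{main}}
(a) If the rates have product form, apply Theorems \ref{mem} and \ref{list}.

Conversely, suppose that a throughput optimal finite-state scheduler exists. Fix $i\ne j$ and give no arrivals to the other queues, which then stay empty. We obtain a finite-state scheduler for the system consisting of queues $i$ and $j$. (Grants to the other queues are just internal randomness.) This system satisfies (F), and its capacity region is the projection of $\Lambda$. If $(\lambda_i,\lambda_j)$ is strictly feasible for it, then the vector extended by zeros lies in $\Lambda^\circ$. By Theorem \ref{imp}, the projection has at most one oblique edge.

The projection is the Minkowski sum
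\[
\sum_k\sum_{x,y}P[G_{ik}=x]P[G_{jk}=y]\;\mathrm{conv}\{0,(x,0),(0,y)\}.
\]
The edge normals of a Minkowski sum of polygons are those of its summands. Hence there is one oblique edge for each value of the ratio $x/y$, where $x$ and $y$ are nonzero rates of the links $(i,k)$ and $(j,k)$ for some $k$. There is only one such ratio. So every link has a single nonzero rate $\rho_{ik}$, and $\rho_{ik}/\rho_{jk}$ does not depend on $k$. This holds for all $i,j$, and thus $\rho_{ik}=a_ib_k$ with $a_i=\rho_{i1}/\rho_{11}$ and $b_k=\rho_{1k}$.

(b) Necessity is Theorem \ref{imp}. For sufficiency, let $c$ be the normal of the oblique edge, or let $c=(1,1)$ if there is none. No edge normal lies strictly between $c$ and a coordinate axis. So one vertex of $\Lambda$ is optimal for all weights in the cone spanned by $c$ and $(1,0)$, and one is optimal for all weights in the cone spanned by $c$ and $(0,1)$. Every vertex is the mean of a rule. Thus (P) holds with $a_i=1/c_i$, and Theorem \ref{list} applies.
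\qed

\section{Proof of Theorem \ref{rank}}
We begin with a deterministic lemma. It combines the move-to-front list \cite{ST} with the minimax theorem.

\begin{lem}\label{mtf}
Let $\Phi$ be a finite indexed family of linear functionals on $\mathbb R^L$, and let $\cal D$ be a finite set of vectors. Suppose that some $d\in\mathrm{conv}\,\cal D$ has $\varphi(d)\le0$ for all $\varphi\in\Phi$. Then there is a map $\pi\mapsto d_\pi\in\cal D$ on the orderings of $\Phi$ with the following property.

Consider sequences, indexed by $n\to\infty$, with $|x(0)|=O(n)$ and
\[
x(t)=x(0)+\sum_{u<t}d_{\pi(u)}+o(n)
\]
uniformly in $t\le t_n=O(n)$. Suppose that $\pi(u)$ is obtained from $\pi(u-1)$ by moving a maximizer of $\varphi(x(u))$ to the front. Then
\[
\max_\varphi\varphi(x(t_n))\le\max_\varphi\varphi(x(0))+o(n).
\]
\end{lem}

\pf Let $p=|\Phi|$. Given $\pi$, let $\Phi_k$ be the set of its first $k$ entries, and put ${\cal D}_{p+1}=\cal D$. For $k=p,\dots,1$, consider the matrix game
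\[
\nu_k=\min_{d\in\mathrm{conv}\,{\cal D}_{k+1}}\ \max_{\varphi\in\Phi_k}\varphi(d).
\]
Choose optimal strategies by a fixed convention which depends only on the sets ${\cal D}_{k+1}$ and $\Phi_k$. Let ${\cal D}_k$ be the support of the minimizing mixture, and let $\psi_k\in\mathrm{conv}\,\Phi_k$ be the maximizing mixture. By complementary slackness, $\psi_k(d)=\nu_k$ for all $d\in{\cal D}_k$. The minimizing mixture remains available in the next game, so $\nu_1\le\dots\le\nu_p\le0$. Take any $d_\pi\in{\cal D}_1$. Then $\psi_k(d_\pi)\le0$ for every $k$, and $\psi_k$ depends only on the entries of $\pi$ after position $k$.

Suppose that the conclusion fails. Along a subsequence, $t_n/n$ converges to some $\bar t>0$, and $x(\lfloor n\,\cdot\rfloor)/n$ converges uniformly to a Lipschitz path $y$. The function $f=\max_\varphi\varphi(y)$ satisfies $f(\bar t)>f(0)$. So there is a time $t\in(0,\bar t)$ at which $y$ and $f$ are differentiable and $f'(t)=\theta>0$.

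Let $\Phi_*$ be the set of maximizers at $t$. For $\varphi\in\Phi_*$, the function $f-\varphi(y)$ has a minimum at $t$, so $\varphi(y'(t))=\theta$. Choose $\epsilon>0$ so small that, on $[t,t+\epsilon]$, the other functionals stay strictly below $f$ and
\[
|\varphi(y(u)-y(t))-\theta(u-t)|\le\frac{\theta\epsilon}{4p}\qquad(\varphi\in\Phi_*).
\]
For large $n$, only members of $\Phi_*$ are moved in the slots between $nt$ and $n(t+\epsilon)$. The set of functionals moved since slot $\lceil nt\rceil$ only grows. It is therefore constant, say of size $k$, on an interval of at least $n\epsilon/p-O(1)$ slots.

On this interval the set occupies the first $k$ positions, and the rest of the list does not change. Hence $\psi_k$ is a fixed convex combination of members of $\Phi_*$, and $\psi_k(x)$ increases by at most $o(n)$ over the interval. By the choice of $\epsilon$, however, it increases by at least $n\theta\epsilon/(2p)-o(n)$. This is a contradiction.
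\qed

\emph{The scheduler.} Let $I$ be a nonempty set of queues. A \emph{plan} for $I$ assigns a rule to each ordering of the pairs in $I\times I$, subject to two conditions:
\begin{itemize}
\item The rules serve only queues in $I$.
\item There is one probability vector $c$ on $I$ such that all the rules satisfy $c\cdot r(g)=h(c,g)$ for every $g$.
\end{itemize}
A \emph{program} consists of one plan for each $I$. There are finitely many programs, and their definition does not involve the channel law.

The scheduler runs one \emph{trial} of each program in cyclic order. It stores the current program, an \emph{active set} $I$, and an ordering of $I\times I$. A trial starts with the longest queue as the only active queue. In each slot the scheduler tests whether
\begin{itemize}
\item some active queue has fewer than $R$ packets, or
\item some inactive queue is ranked above an active queue.
\end{itemize}

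If neither holds, it moves the pair (longest active queue, shortest active queue) to the front of the ordering. It then applies the rule which the plan for $I$ assigns to the new ordering.

If either holds, it serves nothing in this slot, and the current \emph{phase} ends. The longest inactive queue becomes active, and the ordering is reset to a fixed one. If all queues were already active, the trial ends and the next one starts.

This is a deterministic ranking scheduler with $B=R$. A trial has $L$ phases, and $D(t)=S(t)$ in every slot.

\emph{The right program.} Fix $\lambda$ with $\lambda+\delta\one\in\Lambda$. For each $I$, let $\mu$ equal $\lambda_i+\theta$ on $I$ and zero elsewhere, where $\theta$ is as large as possible subject to $\mu\in\Lambda$. No point of $\Lambda$ exceeds $\mu$ in all coordinates of $I$. By separation, there is a probability vector $c$ on $I$ with $c\cdot\mu=h(c)$.

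Write $\mu$ as a convex combination, with positive weights, of the means of rules that serve only $I$. Each of these rules has $c\cdot\bar r=h(c)$, and hence is $c$-maximal in every channel state. Apply Lemma \ref{mtf} to the vectors $\lambda-\bar r$ and the functionals $x_i-x_j$, for $(i,j)\in I\times I$. Its hypothesis holds because $\lambda-\mu$ is constant on $I$. The lemma yields a plan for $I$. These plans form the \emph{right program}.

\emph{Every trial ends.} Start from any memory state, with $|X(0)|=n$ large. Let $r_u$ be the rule used in slot $u$, with $r_u=0$ when nothing is served. It is ${\cal F}_u$-measurable, so
\[
X(t)=X(0)+\sum_{u<t}(\lambda-\bar r_u)+\xi(t),
\]
where $\xi$ is a martingale whose increments have bounded variance. For a constant $T$, let ${\cal E}_n$ be the event that $|\xi(t)|\le n^{2/3}$ for all $t\le Tn$. By Doob's inequality, $P[{\cal E}_n]\to1$ uniformly in the initial state. On ${\cal E}_n$, the queues change by $o(n)$ in each slot.

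In any phase, the vector $c$ of its plan satisfies
\[
c\cdot(\lambda-\bar r_u)=c\cdot\lambda-h(c)\le-\delta
\]
in all slots but the last. Since $c\cdot X\ge0$, a phase which starts at time $s$ lasts at most $|X(s)|/\delta+o(n)$ slots on ${\cal E}_n$. It ends with a backlog of at most $(1+|\lambda|/\delta)|X(s)|+o(n)$.

A complete trial of the right program is finished within a bounded number of phases. We can therefore fix an integer $T$ such that, on ${\cal E}_n$ and for large $n$, this happens before time $Tn$.

\emph{The right trial empties the system.} Work on ${\cal E}_n$. We claim that at the start of each phase of this trial,
\begin{equation}\label{inv}
\max_{i\le L}X_i-\min_{i\in I}X_i=o(n).
\end{equation}
This holds for the first phase, because the active queue was the longest one slot earlier.

Suppose that it holds at the start of a phase. The pair moved to the front maximizes $X_i-X_j$ over $I\times I$. By Lemma \ref{mtf}, the active queues are still within $o(n)$ of each other when the phase ends. At that time no inactive queue exceeds the shortest active queue by more than $o(n)$. This follows from the test in the previous slot, or from (\ref{inv}) if the phase has only one slot.

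There are two ways for the phase to end. Either the longest inactive queue has reached the shortest active queue, or the shortest active queue is below $R$, in which case all queues are $o(n)$. In both cases (\ref{inv}) holds for the enlarged active set. This proves the claim.

In the last phase all queues are active, so it can end only with some queue below $R$. Thus $|X|=o(n)$ at the end of the trial.

\emph{Strong stability.} We conclude with a standard drift argument at stopping times, as in \cite{DM}. Let $\tau$ be the smaller of $Tn$ and the end of the first complete trial of the right program. For all $t\le\tau$,
\[
\frac{|X(t)|}n\le1+\frac1n\sum_{u<Tn}|A(u)| .
\]
The right side converges in mean square to a constant, so its square is uniformly integrable. Also, $|X(\tau)|=o(n)$ on ${\cal E}_n$. Hence there are $n_1$ and $\kappa$ such that, from every state with $n\ge n_1$,
\[
E|X(\tau)|^2\le n^2/2,\qquad E\sum_{t<\tau}|X(t)|\le\kappa n^2 .
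\]
For $n<n_1$, take $\tau=1$ instead. Then, for some constant $\kappa'$ and from every state,
\[
E\sum_{t<\tau}|X(t)|\le2\kappa\big(|X(0)|^2-E|X(\tau)|^2\big)+\kappa' .
\]
Apply this inequality $j$ times in succession, using the strong Markov property. Each application takes at least one slot, so
\[
\sum_{t<j}E|X(t)|\le2\kappa|X(0)|^2+\kappa'j .
\]
The system is therefore strongly stable.
\qed

\begin{thebibliography}{99}
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{TE93} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{Andrews} M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, and P. Whiting, ``Scheduling in a queuing system with asynchronously varying service rates,'' \emph{Probab. Eng. Inform. Sci.}, vol. 18, 2004.
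\bibitem{Now} L. Georgiadis, M. J. Neely, and L. Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Found. Trends Netw.}, vol. 1, 2006.
\bibitem{HLL} H. Halabian, I. Lambadaris, and C.-H. Lung, ``Network capacity region of multi-queue multi-server queueing system with time varying connectivities,'' arXiv:1001.2274, 2010.
\bibitem{HLL14} H. Halabian, I. Lambadaris, and C.-H. Lung, ``Explicit characterization of stability region for stationary multi-queue multi-server systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{MGK} A. Mohan, A. Gopalan, and A. Kumar, ``Throughput optimal decentralized scheduling with single-bit state feedback for a class of queueing systems,'' arXiv:2002.08141, 2020.
\bibitem{DW} A. Dimakis and J. Walrand, ``Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits,'' \emph{Adv. Appl. Probab.}, vol. 38, 2006.
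\bibitem{XZ} K. Xu and Y. Zhong, ``Information and memory in dynamic resource allocation,'' arXiv:1904.08365, 2019.
\bibitem{GTZ} D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, ``Stability, memory, and messaging trade-offs in heterogeneous service systems,'' \emph{Math. Oper. Res.}, vol. 47, 2022.
\bibitem{HC} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{Edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{SW} D. Shah and D. Wischik, ``Switched networks with maximum weight policies: Fluid approximation and multiplicative state space collapse,'' \emph{Ann. Appl. Probab.}, vol. 22, 2012.
\bibitem{ST} D. D. Sleator and R. E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, vol. 28, 1985.
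\bibitem{DM} J. G. Dai and S. P. Meyn, ``Stability and convergence of moments for multiclass queueing networks via fluid limit models,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
\end{thebibliography}

\end{document}
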